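\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[hmargin=2.2cm,vmargin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{assCON}{Assumption (CON)}
\newtheorem*{assGA}{Assumption (G\AA)}
\newtheorem*{assSOL}{Assumption (SOL)}
\newtheorem*{assNNI}{Assumption (NNI)}
\newtheorem*{assMC}{Assumption (MC)}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
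\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\e}{\varepsilon}
\newcommand{\ud}{\mathrm d}
\newcommand{\ue}{\mathrm e}
\newcommand{\Egen}{\mathcal E_{\mathrm{gen}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nL}[1]{\|#1\|_{L^2}}
\newcommand{\nH}[1]{\|#1\|_{\cH^1}}
\newcommand{\nk}[1]{\|#1\|_{(k)}}

\begin{document}

\title[Error bounds for deep gradient flow methods trained by SGD]{Error bounds for deep gradient flow methods trained by stochastic gradient descent, uniformly in the time step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the fully discrete deep gradient flow method converges to the solution of a parabolic PDE. The network has finite width and all its parameters are trained. Each time step consists of finitely many stochastic gradient iterations, started from the parameters of the previous step. The conditions on the width, the learning rate, the batch size and the number of iterations per step do not involve the time step. The result covers linear and semilinear equations with data of finite energy, and regular solutions of quasilinear equations. For smooth solutions, $n$ neurons and $n$ single-sample iterations per step give an $\cH^1$-error of order $h+n^{-\gamma}$ for every $\gamma<1/6$, in every dimension. We also show that if the network is reinitialized at each step, then its wide limit converges for a linear self-adjoint equation if and only if the training time per step grows faster than $\log(1/h)$.
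\end{abstract}

\maketitle

\section{Introduction}

Deep gradient flow methods (DGFMs) solve an evolution equation by discretizing it in time and writing each step as the minimization of an energy. The minimizer is represented by a neural network, which is trained by stochastic gradient descent (SGD). These methods descend from the deep Ritz method of E and Yu \cite{EY}. They have been applied to diffusion, phase field and option pricing problems; see Georgoulis, Loulakis and Tsiourvas \cite{GLT}, Park, Kim, Son and Hwang \cite{PKSH}, and Papapantoleon and Rou \cite{PR}.

We study the equation
\begin{equation}\label{eq:pde}
u_t+\cL(u)+F(u)=0\quad\text{on }(0,T)\times\R^d,\qquad u(0)=u_0,
\end{equation}
where $\cL$ is the derivative of an energy and $F$ is of lower order. Given the grid $t_k=kh$ with $h=T/K$, the method returns networks $V^0,\dots,V^K$, and its generalization error is
\[
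\Egen=\max_{0\le k\le K}\nH{u(t_k)-V^k}.
\]
This error has four sources: time stepping, approximation by networks, quadrature and training.

The starting point of this article is the work of Liu, Papapantoleon and Rou \cite{LPR}. They fix one time step of a linear equation and train a randomly initialized network, with clipped parameters, by the gradient flow of the exact loss. They show that the network tends to the minimizer of that loss if first the width $n$ and then the training time $\tau$ tend to infinity \cite[Theorems 4.1 and 4.3]{LPR}. The time-stepping error is treated separately, the quadrature error is not analyzed, and no rate is obtained for the generalization error. In particular, the result does not say how $n$ and $\tau$ must grow as $h\to0$. This is a real difficulty, because each of the $T/h$ steps commits an error which all later steps inherit.

The other results known to us fall into two groups. The first concerns training for a single loss. Jiang, Sirignano and Cohen \cite{JSC} prove convergence of residual minimization for linear PDEs in the wide network limit. Sirignano, Spiliopoulos and Cohen \cite{SSC} extend this to semilinear elliptic equations and show that the limits in width and training time commute; they also use exact gradients and continuous training time. Jiao, Li, Wu, Yang and Zhang \cite{JLWYZ} give a complete error analysis of the deep Ritz method for an elliptic problem, with projected gradient descent. The second group concerns the propagation of errors through the time steps. Zhang, Chen, Vanden-Eijnden and Peherstorfer \cite{ZCVP}, Lubich and Nick \cite{LN}, and de Leon and Lasser \cite{dLL} bound the global error by the residuals or defects left in the individual steps, which are known only a posteriori. Zheng, Wang and Yang \cite{ZWY} analyze a Gauss--Newton inner solver, assuming a non-degenerate Jacobian and a given approximation accuracy per step.

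Here we control all four errors together and a priori, for plain SGD. As is common in practice, each time step starts from the parameters of the previous one. Our results are the following.
\begin{itemize}
\item \emph{Joint convergence} (Theorem \ref{thm:conv}). The error $\Egen$ tends to zero in probability as $h\to0$ and $n,\tau\to\infty$, provided that $\tau$ stays somewhat below a fixed power of $n$ and the learning rate is small. No relation between $h$ and the other parameters is needed, and one sample per iteration suffices. Both $\cL$ and $F$ may be nonlinear. The initialization needs no moments, and nothing is clipped during training.
\item \emph{Rates} (Theorem \ref{thm:bound} and Corollary \ref{cor:rate}). We prove a non-asymptotic bound. For smooth, rapidly decaying solutions, and the scaling $n^{-2/3}$ of the network in \cite{LPR}, it gives
\[
\Egen=O_{\p}(h+n^{-\gamma})\qquad\text{for every }\gamma<1/6,
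\]
with $n$ iterations per time step. If the outer weights start at zero, every $\gamma<1/2$ can be reached with another scaling and more iterations.
\item \emph{A sharp threshold} (Theorem \ref{thm:restart}). Suppose that the wide limit of \cite{LPR} is applied afresh at every step of a linear self-adjoint equation. The scheme converges for all initial data if and only if $\tau/\log(1/h)\to\infty$. So the first result depends on passing the parameters from step to step.
\end{itemize}

The proof never compares a trained network with the exact minimizer of its loss. Instead, we compare the \emph{increment} produced by SGD with a network approximation of the increment $u(t_k)-u(t_{k-1})$. Early stopping then costs $O(h/\tau)$ per step in the relative energy, and this cost can be summed. We combine the relative energy of the PDE and a Lyapunov function of SGD into one almost supermartingale, which runs through all iterations of all time steps.

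Several ingredients are borrowed. The near linearity of wide networks is the lazy training of Chizat, Oyallon and Bach \cite{COB}. Its use in the form of weak convexity follows Richards and Rabbat \cite{RR} and Richards and Kuzborskij \cite{RK}. Comparison networks built from random features appear in Rahimi and Recht \cite{RaRe} and Ji and Telgarsky \cite{JT}. We also use the standard potential function for gradient descent (see Bansal and Gupta \cite{BG}), the relative energy method of Dafermos \cite{Daf}, and the supermartingale construction of Robbins and Siegmund \cite{RS}. Our approximation functional is an a priori analogue of the regularized defect in \cite{LN}, and we bound the total displacement of the parameters as in \cite[Remark 5.1]{LN}.

Section \ref{sec:method} describes the equations and the algorithm. Section \ref{sec:approx} treats the approximation and time-stepping errors. Section \ref{sec:main} states the main results and proves them by estimating the training and quadrature errors. Section \ref{sec:restart} proves the threshold. Estimates for the network and details on the examples are collected in the appendix.

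\subsection{Notation}
We write $L^2$, $\cH^s$ and $\cH^{-1}$ for the Lebesgue and Sobolev spaces on $\R^d$. The bracket $\ip{\cdot,\cdot}$ is the inner product of $L^2$ or the pairing of $\cH^{-1}$ with $\cH^1$. We set $\bar\nabla\phi=(\phi,\nabla\phi)$, so that $\nH{\phi}=\nL{\bar\nabla\phi}$. The Euclidean norm is $|\cdot|$, and $\D$ is the Fr\'echet derivative. Constants $C$ may change from line to line and may depend on $d$, $T$, the activation function and the data in the assumptions. They never depend on the numerical parameters $h,n,r,\eta,J,m$ introduced below.

\section{The fully discrete deep gradient flow method}\label{sec:method}

\subsection{The equation}

\begin{assCON}
The operator $\cL:\cH^1\to\cH^{-1}$ is the Fr\'echet derivative of a functional $E:\cH^1\to\R$, and it is Lipschitz with constant $M$. The operator $F:\cH^1\to L^2$ is Lipschitz on bounded sets.
\end{assCON}

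\begin{assGA}
There are $\lambda_1>0$ and $\lambda_2\ge0$ such that
\[
\ip{\cL(v)-\cL(w),v-w}\ge\lambda_1\nH{v-w}^2-\lambda_2\nL{v-w}^2\qquad\text{for all }v,w\in\cH^1.
\]
\end{assGA}

Throughout, the time step satisfies $h\le1$ and $2h\lambda_2\le1$. For $z\in\cH^1$, let $[z]$ be the Lipschitz constant of the map $v\mapsto\cL(v+z)-\cL(v)$ from $\cH^1$ to $\cH^{-1}$. It is zero when $\cL$ is linear. We call a solution $u$ \emph{regular} if
\[
u\in H^1(0,T;\cH^1)\cap H^2(0,T;L^2)\qquad\text{and}\qquad\sup_K\sum_{k=1}^K[u(t_k)-u(t_{k-1})]<\infty.
\]

\begin{assSOL}
Equation \eqref{eq:pde} has a solution $u\in C([0,T];\cH^1)\cap H^1(0,T;L^2)$. If $\cL$ is not linear, this solution is regular.
\end{assSOL}

The following examples are verified in Appendix \ref{app:ex}.

\begin{example}[Linear equations]\label{ex:lin}
Let $\cL$ be bounded, linear and self-adjoint and satisfy (G\AA), and let $F:\cH^1\to L^2$ be bounded and linear. This includes the setting of \cite{LPR}. All three assumptions hold for every $u_0\in\cH^1$.
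\end{example}

\begin{example}[Allen--Cahn equation]\label{ex:AC}
Let $d\le3$, $\cL=-\Delta$ and $F(u)=\epsilon^{-2}(u^3-u)$. All three assumptions hold for every $u_0\in\cH^1$.
\end{example}

\begin{example}[Quasilinear diffusion]\label{ex:ql}
Let $\cL(u)=-\nabla\cdot\big(\nabla W(\nabla u)\big)$. Suppose that $W$ and $\nabla W$ vanish at $0$, and that $\nabla^2W$ is bounded, Lipschitz and uniformly positive definite. Then $\cL$ satisfies (CON) and (G\AA). A solution in $H^1(0,T;\cH^1)\cap H^2(0,T;L^2)$ is regular if $\int_0^T\|\nabla u_t\|_{L^\infty}\ud t<\infty$.
\end{example}

\subsection{The network}
We use the architecture of \cite{LPR}. Fix $\psi\in C_c^\infty(\R^d)$ with $\int\psi\ne0$, and $\delta\in[0,1)$. For $\omega=(\alpha,c)\in\R\times\R^d$ write $\psi_\omega(x)=\psi(\alpha x+c)$, and set
\[
V(\theta)=n^{-\delta}\sum_{i=1}^n\beta^i\psi_{\omega^i},\qquad\theta=(\theta^i)_{i=1}^n,\quad\theta^i=(\beta^i,\omega^i)\in\R^{d+2}.
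\]
For $r\ge2$ let $\Omega_r=\{(\alpha,c):1/r\le|\alpha|\le r,\ c\in[-r,r]^d\}$.

\begin{assNNI}
The pairs $(\beta_0^i,\omega_0^i)$ are i.i.d. The variable $\beta_0^i$ is symmetric and independent of $\omega_0^i$. The law $\mu$ of $\omega_0^i$ has full support and does not charge $\{\alpha=0\}$. The initial parameter $\hat\theta^i$ is the point of $[-r,r]\times\Omega_r$ closest to $(\beta_0^i,\omega_0^i)$.
\end{assNNI}

The size of the untrained network is measured by
\[
\iota_n=0\quad\text{if }\beta^1_0=0\text{ almost surely},\qquad\iota_n=n^{1-2\delta}\quad\text{otherwise}.
\]
Thus $\iota_n\to0$ in the range $1/2<\delta<1$ considered in \cite{LPR}.

\subsection{The algorithm}
Step $0$ fits the initial condition, and step $k\ge1$ is an implicit--explicit Euler step. The losses are
\[
I^0(v)=\tfrac12\nH{v-u_0}^2,\qquad I^k(v)=\tfrac12\nL{v-V^{k-1}}^2+hE(v)+h\ip{F(V^{k-1}),v},
\]
where $V^{k-1}$ is the network actually computed in the previous step.

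Fix a continuous map $\ell:\cH^1\to L^2(\R^d;\R^{1+d})$ such that $\ip{\cL(v),\phi}=\int\ell(v)\cdot\bar\nabla\phi\,\ud x$ and $\nL{\ell(v)}\le C(1+\nH v)$. Such a map always exists, by the Riesz representation theorem. For an operator in divergence form one takes the obvious one, for instance $\ell(v)=(0,\nabla W(\nabla v))$. Then $\D I^k(v)\phi=\int G^k(v)\cdot\bar\nabla\phi\,\ud x$, with
\[
G^0(v)=\bar\nabla(v-u_0),\qquad G^k(v)=\big(v-V^{k-1}+hF(V^{k-1}),\,0\big)+h\ell(v).
\]

\begin{assMC}
The quadrature points are independent of each other and of the initialization. They have a probability density $\pi$ with $\pi(x)\ge C^{-1}(1+|x|)^{-p}$ for some $p>d$.
\end{assMC}

One iteration of SGD for $I^k$ draws $m$ new points $x_1,\dots,x_m$ and performs the update
\begin{equation}\label{eq:sgd}
\theta\ \longleftarrow\ \theta-\frac{\eta\,n^{2\delta-1}}{m}\sum_{l=1}^m\frac{G^k(V(\theta))(x_l)\cdot\partial_\theta\bar\nabla V(\theta)(x_l)}{\pi(x_l)}.
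\end{equation}
We allow $m=\infty$, which stands for the exact gradient. The algorithm starts at $\hat\theta$. For $k=0,\dots,K$ in turn, it performs $J$ iterations for $I^k$, starting from the current parameters, and calls the last iterate $V^k$. The \emph{training time per step} is
\[
\tau=\eta J.
\]
If some $\alpha^i$ ever vanishes, we regard the run as failed and all its errors as infinite.

The five assumptions are in force from now on, and we set $q=4(p+6)$.

\section{The approximation and time-stepping errors}\label{sec:approx}

\subsection{Neural network approximation}
In a finite training time, only networks with moderate weights can be reached. We therefore measure the approximation error of $v\in\cH^1$ by
\begin{equation}\label{eq:K}
\cK(v)^2=\min_{\varphi\in L^2(\Omega_r,\mu)}\Big\{\Big\|v-\int_{\Omega_r}\varphi(\omega)\psi_\omega\,\mu(\ud\omega)\Big\|_{\cH^1}^2+\frac1\tau\|\varphi\|_{L^2(\mu)}^2\Big\}.
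\end{equation}
The functional $\cK$ is a seminorm which depends on $r$ and $\tau$, and $\cK(v)\le\nH v$. For an integer $s\ge1$, let $\cW^s$ be the space with norm $\|v\|_{\cW^s}=\|v\|_{\cH^{s+1}}+\nL{|x|^s\bar\nabla v}$.

\begin{proposition}\label{prop:approx}
\emph{(i)} For every $v\in\cH^1$, we have $\cK(v)\to0$ as $r,\tau\to\infty$.

\emph{(ii)} Suppose that $\mu$ has a density, also denoted by $\mu$, such that for some $p'>0$
\begin{equation}\label{eq:tail}
\mu(\omega)\ge C^{-1}(1+|\omega|)^{-p'}\qquad\text{whenever }\alpha\ge1.
\end{equation}
Then, with $q'=p'+d/2$, we have $\cK(v)^2\le C_s\big(r^{-s}+r^{q'}/\tau\big)\|v\|_{\cW^s}^2$.
\end{proposition}

\begin{proof}
For $\alpha>0$ and compactly supported $g\in L^2$, a change of variables gives
\begin{equation}\label{eq:conv}
\int_{\R^d}g(-c/\alpha)\,\psi_{(\alpha,c)}\,\ud c=\alpha^d\psi(\alpha\,\cdot)*g.
\end{equation}

(i) The functions $v$ with $\cK(v)\to0$ form a closed subspace of $\cH^1$. The map $\omega\mapsto\psi_\omega\in\cH^1$ is continuous on $\{\alpha\ne0\}$. Taking $\varphi=\mathbf 1_B/\mu(B)$ for small balls $B$, we see that the subspace contains every $\psi_\omega$ with $\alpha\neq0$. It therefore contains the functions \eqref{eq:conv}. For $g\in C_c^\infty$, these converge in $\cH^1$ to $g\int\psi$ as $\alpha\to\infty$. Hence the subspace is all of $\cH^1$.

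(ii) Put $\rho=\sqrt{r/2}\ge1$. Multiplying $v$ by a smooth cutoff at scale $\rho$, we obtain $v_\rho$ supported in $\{|x|\le\rho\}$ with
\[
\nH{v-v_\rho}\le C\rho^{-s}\|v\|_{\cW^s},\qquad\|v_\rho\|_{\cH^{s+1}}\le C\|v\|_{\cW^s}.
\]
Let $\hat\psi(\xi)=\int\ue^{-\mathrm ix\cdot\xi}\psi(x)\ud x$, and let $P$ be the Taylor polynomial of degree $s-1$ of $1/\hat\psi$ at $0$. Since $\hat\psi$ is a Schwartz function, $|1-\hat\psi(\xi)P(\xi)|\le C|\xi|^s$ for all $\xi$.

For $\alpha\in[\rho,2\rho]$, define $g_\alpha$ by $\hat g_\alpha(\xi)=P(\xi/\alpha)\hat v_\rho(\xi)$. It is a real linear combination of derivatives of $v_\rho$. So it is supported in $\{|x|\le\rho\}$, and $\nL{g_\alpha}\le C\|v\|_{\cW^s}$. By Plancherel's theorem,
\[
\nH{v_\rho-\alpha^d\psi(\alpha\,\cdot)*g_\alpha}\le C\rho^{-s}\|v\|_{\cW^s}.
\]
Now take $\varphi(\alpha,c)=\rho^{-1}\mathbf 1_{[\rho,2\rho]}(\alpha)\,g_\alpha(-c/\alpha)/\mu(\alpha,c)$, which is supported in $\Omega_r$. By \eqref{eq:conv}, the first term in \eqref{eq:K} is at most $C\rho^{-2s}\|v\|_{\cW^s}^2$. By \eqref{eq:tail}, $\|\varphi\|^2_{L^2(\mu)}\le Cr^{p'}\rho^{d-1}\|v\|_{\cW^s}^2$. The claim follows.
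\end{proof}

\subsection{Time stepping}
To treat step $0$ together with the others, we set
\[
h_0=1,\qquad h_k=h\quad(k\ge1),\qquad\nk v^2=\nL v^2+h_k\nH v^2.
\]
Note that $\sum_{k=0}^Kh_k=1+T$ and $\nk v^2\le2\nH v^2$.

\begin{definition}
Let $w^0,\dots,w^K\in\cH^1$ be deterministic. Put $z^0=w^0$ and, for $k\ge1$,
\[
z^k=w^k-w^{k-1},\qquad\varrho^k=z^k/h+\cL(w^k)+F(w^{k-1}).
\]
We call $w=(w^k)$ an \emph{$R$-reference sequence} if all $\varrho^k$ belong to $L^2$ and
\[
\max_k\nH{w^k}+\sum_{k=1}^K\Big(h^{-1}\nk{z^k}^2+[z^k]\Big)\le R.
\]
Its \emph{defect} is
\[
\Delta(w)=\nH{u_0-w^0}^2+h\sum_{k=1}^K\nL{\varrho^k}^2+\sum_{k=0}^K\frac{\cK(z^k)^2}{h_k}.
\]
\end{definition}

For $w\in H^1(0,T;\cH^1)$, we write $\cK_T(w)^2=\cK(w(0))^2+\int_0^T\cK(w_t)^2\ud t$. By Proposition \ref{prop:approx}(i) and dominated convergence,
\begin{equation}\label{eq:KT}
\cK_T(w)\to0\qquad\text{as }r,\tau\to\infty.
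\end{equation}

\begin{proposition}\label{prop:time}
There is a constant $R$ with the following properties.

\emph{(i)} If $u$ is regular, then $(u(t_k))_k$ is an $R$-reference sequence with defect at most $Ch^2+\cK_T(u)^2$.

\emph{(ii)} If $\cL$ is linear, then for every $\e'>0$ there is $w\in C^\infty([0,T];\cH^1)$ with $\sup_t\nH{w(t)-u(t)}^2\le\e'$ such that, for all small $h$, $(w(t_k))_k$ is an $R$-reference sequence with defect at most $2\e'+\cK_T(w)^2$.
\end{proposition}

\begin{proof}
For $w\in H^1(0,T;\cH^1)$ and $w^k=w(t_k)$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_{k=0}^K\frac{\cK(z^k)^2}{h_k}\le\cK_T(w)^2,\qquad\sum_{k=1}^K\frac{\nk{z^k}^2}{h}\le\int_0^T\big(\nL{w_t}^2+h\nH{w_t}^2\big)\ud t.
\end{equation}

(i) By continuity, \eqref{eq:pde} holds at every time. Hence $\varrho^k=z^k/h-u_t(t_k)+F(u(t_{k-1}))-F(u(t_k))$, and
\[
\nL{\varrho^k}\le\int_{t_{k-1}}^{t_k}\big(\nL{u_{tt}}+C\nH{u_t}\big)\ud t.
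\]
Thus $h\sum_k\nL{\varrho^k}^2\le Ch^2$. Together with \eqref{eq:jensen}, this proves (i).

(ii) By the equation, $\cL u\in L^2(0,T;L^2)$. Extend $u$ by even reflection at $0$ and $T$, and let $w$ be a mollification in time. As the mollifier concentrates, $w\to u$ in $C([0,T];\cH^1)$, while $w_t\to u_t$ and $\cL w\to\cL u$ in $L^2(0,T;L^2)$. So the function $\varrho=w_t+\cL w+F(w)\in C([0,T];L^2)$ tends to zero in $L^2(0,T;L^2)$.

Fix the mollifier so that $\sup_t\nH{w-u}^2\le\e'$ and $\int_0^T\nL\varrho^2\ud t<\e'$. As $h\to0$, the sum $h\sum_k\nL{\varrho^k}^2$ converges to this integral. Moreover, $\sup_t\nH w$ and $\int_0^T\nL{w_t}^2\ud t$ are bounded independently of the mollifier, and $[z^k]=0$. The claim follows from \eqref{eq:jensen}, once $h$ is so small that also $h\int_0^T\nH{w_t}^2\ud t\le1$.
\end{proof}

\section{Convergence of the generalization error}\label{sec:main}

\subsection{Main results}

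\begin{theorem}[Joint convergence]\label{thm:conv}
Consider any sequence of numerical parameters such that
\begin{equation}\label{eq:regime}
h\to0,\qquad r\to\infty,\qquad\tau\to\infty,\qquad r^q\Big(\iota_n+\tau n^{\delta-1}+\eta+\frac{\eta\tau}m\Big)\to0.
\end{equation}
Then $\Egen\to0$ in probability.
\end{theorem}

The time step appears only in the first condition. For example, if $1/2<\delta<1$, one may take $r=\log n$, $m=1$, $J=\lceil n^{1-\delta}\rceil$ and $\eta=J^{-2/3}$, and let $h\to0$ at any speed.

\begin{theorem}[Error bound]\label{thm:bound}
Let $u$ be regular. There is a constant $C$ such that, if $\tau\ge1$ and $Cr^q\eta\le1$, then for all $\e\in(0,1]$
\[
\p(\Egen>\e)\le\frac C{\e^2}\Big(h^2+\cK_T(u)^2+r^q\iota_n+r^q\frac{\eta\tau}m\Big)+Cr^q\tau n^{\delta-1}.
\]
\end{theorem}

The four terms in the bracket come from time stepping, approximation within a finite training time, random initialization and quadrature. The last term accounts for the nonlinear dependence of the network on its parameters.

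\begin{corollary}[Rates]\label{cor:rate}
Assume \eqref{eq:tail}. Let $u$ be regular, with $u_0\in\cW^s$ and $u_t\in L^2(0,T;\cW^s)$. Let $\gamma_*>0$ be such that $\max\{\iota_n,n^{\delta-1}\}\le n^{-2\gamma_*}$ for all $n$, and let
\[
0<\gamma<\gamma_*\frac{s}{s+q+q'}.
\]
Choose $r=2n^{2\gamma/s}$, $\tau=r^{q'}n^{2\gamma}$, $J=\lceil n^{6\gamma_*}\rceil$ and $\eta=\tau/J$. Then there is $\gamma'>0$ such that, for all $n$, $h$, $m$ and $\e\in(0,1]$,
\[
\p(\Egen>\e)\le C\e^{-2}\big(h^2+n^{-2\gamma}\big)+Cn^{-\gamma'}.
\]
\end{corollary}

For $\delta=2/3$ we can take $\gamma_*=1/6$, so that $J=n$. For $\delta=0$ and zero initial outer weights we can take $\gamma_*=1/2$. If the hypothesis holds for all $s$, then every $\gamma<\gamma_*$ is admissible, whatever the dimension. This is the case for linear differential operators with constant coefficients and Schwartz initial data.

\begin{remark}
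These results concern the lazy regime, in which individual neurons move little. They do not cover $\delta=1$, or training times beyond $n^{1-\delta}$. The constants may grow rapidly with $d$, and we do not claim that the exponents in $n$ are optimal.
\end{remark}

\subsection{The training and quadrature errors}
All three results follow from the next theorem, which says that the algorithm tracks every reference sequence with small defect.

\begin{theorem}\label{thm:track}
For every $R$ there is a constant $C$ with the following property. If $\tau\ge1$ and $Cr^q\eta\le1$, then for every $R$-reference sequence $w$ and every $\e\in(0,1]$,
\begin{equation}\label{eq:track}
\p\Big(\max_k\nH{V^k-w^k}>\e\Big)\le\frac C{\e^2}\Big(\Delta(w)+r^q\iota_n+r^q\frac{\eta\tau}m\Big)+Cr^q\tau n^{\delta-1}.
\end{equation}
\end{theorem}

We first construct a Lyapunov process. Two lemmas then describe how it changes between time steps and within a time step. In this subsection, constants may also depend on $R$.

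\smallskip
\noindent\emph{Localization.}
Introduce the coordinates $a$ by $\theta=\hat\theta+n^{\delta-1/2}a$. In these coordinates, \eqref{eq:sgd} is SGD with learning rate $\eta$. Let
\[
\Lambda=C_0r^{p+6},\qquad\zeta=\Lambda n^{\delta-1},\qquad\nu=\Lambda^4\eta\tau/m,
\]
with $C_0\ge1$ from Lemma \ref{lem:net}. That lemma provides a smooth map $a\mapsto N(a)\in\cH^1$ which equals $V(\theta)$ on the open set
\begin{equation}\label{eq:good}
\max_i|\theta^i-\hat\theta^i|<1/(4r),
\end{equation}
and which satisfies, for all $a,b,b'$,
\begin{equation}\label{eq:N}
\nH{\D N(a)b}\le\Lambda|b|,\qquad\nH{\D^2N(a)(b,b')}\le\zeta|b||b'|.
\end{equation}
Until the last step of the proof of Theorem \ref{thm:track}, we run the algorithm with $N$ in place of $V$. We write $a_0^k,\dots,a_J^k$ for the iterates of step $k$, and
\[
v_j^k=N(a_j^k),\qquad a^k=a_J^k,\qquad V^k=N(a^k),\qquad a_0^k=a^{k-1},\qquad a^{-1}=0.
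\]
We may assume that $\Lambda^2\tau n^{\delta-1}\le1$ and that $\nu$ is below any fixed positive constant, since otherwise \eqref{eq:track} is trivial for large $C$. In particular,
\begin{equation}\label{eq:small}
\zeta\tau\le1\qquad\text{and}\qquad\Lambda^2\tau\le n.
\end{equation}

\smallskip
\noindent\emph{Comparison points.}
Let $b^k$ be the vector that Lemma \ref{lem:sample} associates with $z^k$. It depends only on the initialization. Set
\[
\kappa_k^2=\nH{\D N(0)b^k-z^k}^2+\frac{|b^k|^2}\tau,\qquad
A=\nH{N(0)}^2+\nH{u_0-w^0}^2+h\sum_{k=1}^K\nL{\varrho^k}^2+\sum_{k=0}^K\frac{\kappa_k^2}{h_k}.
\]
By Lemma \ref{lem:sample},
\begin{equation}\label{eq:EA}
\E A\le\Lambda^2\iota_n+2\Delta(w).
\end{equation}
We now condition on the initialization and suppose that $A\le1$. The numbers $s_k=h_k+\nk{z^k}+\kappa_k$ are then deterministic, and
\begin{equation}\label{eq:s}
\sum_{k=0}^K\frac{s_k^2}{h_k}\le C,\qquad\sum_{k=0}^Ks_k\le C.
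\end{equation}
The second bound follows from the first by the Cauchy--Schwarz inequality. In step $k$ we compare the iterates with
\[
\bar a^k=a^{k-1}+b^k,\qquad y^k=N(\bar a^k).
\]

\smallskip
\noindent\emph{Relative energy.}
Define
\[
\cR(v|w)=E(v)-E(w)-\ip{\cL(w),v-w}+\tfrac{\lambda_2}2\nL{v-w}^2.
\]
Integrating (CON) and (G\AA) along segments, we get
\begin{equation}\label{eq:R}
\tfrac{\lambda_1}2\nH{v-w}^2\le\cR(v|w)\le\tfrac{M+\lambda_2}2\nH{v-w}^2.
\end{equation}
In the same way, there are constants $c_1,C_1>0$ such that for all $k\ge0$ and $v,v'\in\cH^1$,
\begin{equation}\label{eq:convex}
c_1\nk{v'-v}^2\le I^k(v')-I^k(v)-\D I^k(v)(v'-v)\le C_1\nk{v'-v}^2.
\end{equation}
Let $\tilde I^0=I^0-I^0(u_0)$. For $k\ge1$, let $f^k=\varrho^k+F(V^{k-1})-F(w^{k-1})-\lambda_2(V^{k-1}-w^{k-1})$ and
\begin{equation}\label{eq:Itilde}
\tilde I^k(v)=\cR(v|w^k)+\frac{1-h\lambda_2}{2h}\Big\|v-V^{k-1}-z^k+\frac{hf^k}{1-h\lambda_2}\Big\|_{L^2}^2.
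\end{equation}
Then $\tilde I^k\ge0$, and \emph{the difference $\tilde I^k-I^k/h_k$ does not depend on $v$}. To see this for $k\ge1$, put $x=v-V^{k-1}-z^k$, so that $v-w^k=x+V^{k-1}-w^{k-1}$. Up to terms independent of $v$,
\begin{align*}
\tfrac1{2h}\nL{v-V^{k-1}}^2&=\tfrac1{2h}\nL x^2+\ip{z^k/h,x},\\
E(v)&=\cR(v|w^k)+\ip{\cL(w^k),x}-\tfrac{\lambda_2}2\nL x^2-\lambda_2\ip{V^{k-1}-w^{k-1},x}.
\end{align*}
Adding these and $\ip{F(V^{k-1}),x}$ gives $\cR(v|w^k)+\frac{1-h\lambda_2}{2h}\nL x^2+\ip{f^k,x}$. Completing the square yields \eqref{eq:Itilde}.

\smallskip
\noindent\emph{The Lyapunov process.}
For $0\le k\le K$ and $0\le j\le J$, set
\begin{equation}\label{eq:Z}
Z_j^k=\frac jJ\,\tilde I^k(v_j^k)+\Big(1-\frac jJ\Big)\tilde I^k(y^k)+\frac{|a_j^k-\bar a^k|^2}{2h_k\tau}+\sum_{l=0}^{k-1}\frac{|a^l-\bar a^l|^2}{2h_l\tau},
\end{equation}
and let $Z_J^{-1}=0$. All terms are non-negative. By \eqref{eq:R} for $k\ge1$, and by the definition of $I^0$ for $k=0$,
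\begin{equation}\label{eq:errZ}
\nH{V^k-w^k}^2\le C(Z_J^k+A).
\end{equation}

\begin{lemma}[Passing to the next time step]\label{lem:step}
We have $Z_0^0\le CA$. If $k\ge1$ and $Z_J^{k-1}\le1$, then
\begin{equation}\label{eq:step}
Z_0^k\le\big(1+Ch_{k-1}+C[z^k]\big)Z_J^{k-1}+CA_k,
\end{equation}
where $A_1=A$ and $A_k=\kappa_k^2/h+h\nL{\varrho^k}^2$ for $k\ge2$. Moreover, if $k\ge0$ and $Z_J^{k-1}\le1$, then
\begin{equation}\label{eq:G}
\nL{G^k(v)}\le C\big(\nk{v-y^k}+s_k\big)\qquad\text{for all }v\in\cH^1.
\end{equation}
\end{lemma}

\begin{proof}
Let $k\ge0$ and $Z_J^{k-1}\le1$. By the Cauchy--Schwarz inequality,
\[
|a^{k-1}|+|b^k|\le\sum_{l<k}|a^l-\bar a^l|+\sum_{l\le k}|b^l|\le\sqrt{(1+T)\tau}\,\Big(\sqrt{2Z_J^{k-1}}+\sqrt A\Big)\le C\sqrt\tau.
\]
Put $\xi=y^k-N(a^{k-1})-z^k$. By \eqref{eq:N} and \eqref{eq:small},
\begin{equation}\label{eq:xi}
\nH\xi\le\nH{\D N(0)b^k-z^k}+\zeta\big(|a^{k-1}|+|b^k|\big)|b^k|\le C\kappa_k.
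\end{equation}
For $k=0$ this gives $\nH{y^0-u_0}^2\le CA$, and hence $Z_0^0\le CA$. It also gives \eqref{eq:G}, because $\nL{G^0(v)}\le C(1+\nH v)$ and $s_0\ge1$.

Now let $k\ge1$, and write $U=V^{k-1}$ and $e=U-w^{k-1}$. By \eqref{eq:errZ}, $\nH U\le C$. So (CON) gives
\[
\nL{F(U)}\le C,\qquad\nL{f^k}\le\nL{\varrho^k}+C\nH e.
\]
Consequently,
\[
\nL{G^k(v)}\le\nL{v-U}+Ch(1+\nH v)\le C\big(\nk{v-U}+h\big).
\]
Since $y^k-U=z^k+\xi$, this proves \eqref{eq:G}.

For \eqref{eq:step}, let $\Psi(v)=\cL(v+z^k)-\cL(v)$. Translating both arguments of the relative energy by $z^k$ changes it by
\[
\cR(U+z^k|w^k)-\cR(U|w^{k-1})=\int_0^1\ip{\Psi(w^{k-1}+te)-\Psi(w^{k-1}),e}\,\ud t\le\tfrac12[z^k]\nH e^2.
\]
The derivative of $\cR(\cdot|w^k)$ at $v$ has norm at most $(M+\lambda_2)\nH{v-w^k}$. Therefore
\[
\cR(y^k|w^k)-\cR(U+z^k|w^k)\le C\big(\nH e+\nH\xi\big)\nH\xi\le Ch\nH e^2+C\kappa_k^2/h.
\]
At $v=y^k$, the last term of \eqref{eq:Itilde} is at most $\nL\xi^2/h+2h\nL{f^k}^2$. Using \eqref{eq:R} to bound $\nH e^2$, we obtain
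\[
\tilde I^k(y^k)+\frac{|b^k|^2}{2h\tau}\le\big(1+Ch+C[z^k]\big)\cR(U|w^{k-1})+C\Big(\frac{\kappa_k^2}h+h\nL{\varrho^k}^2\Big).
\]
Finally, $\cR(U|w^{k-1})\le\tilde I^{k-1}(U)$ if $k\ge2$, and $\cR(U|w^0)\le C(\tilde I^0(U)+A)$ if $k=1$. Adding the last sum of \eqref{eq:Z} to both sides gives \eqref{eq:step}.
\end{proof}

Let $\E_j^k$ be the conditional expectation given all randomness used to compute $a_j^k$, and put $D_j^k=\nk{v_j^k-y^k}$.

\begin{lemma}[One iteration of SGD]\label{lem:sgd}
Suppose that $\Lambda^2\eta$ and $\nu$ are below a suitable constant. For $j<J$, on the event $\{Z_J^{k-1}\le1,\ Z_j^k\le1\}$,
\[
\E_j^k\big[Z_{j+1}^k\big]\le\Big(1+\frac{Cs_k}J\Big)Z_j^k+\frac{C\nu s_k^2}{h_kJ}-\frac{c_1(D_j^k)^2}{2h_kJ}.
\]
\end{lemma}

\begin{proof}
Write $\cI=I^k\circ N$, $a=a_j^k$, $\bar a=\bar a^k$, $Z=Z_j^k$, $D=D_j^k$ and $G=\nL{G^k(v_j^k)}$. The functional $\D I^k(v_j^k)$ has norm at most $G$ on $\cH^1$. The next iterate is $a^+=a-\eta g$, where by Lemma \ref{lem:net}
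\begin{equation}\label{eq:var}
\E_j^kg=\nabla\cI(a),\qquad\E_j^k|g|^2\le|\nabla\cI(a)|^2+\Lambda^2G^2/m.
\end{equation}
Since $\tilde I^k-I^k/h_k$ is constant and $\tau=\eta J$,
\begin{equation}\label{eq:incr}
h_k\tau\big(Z_{j+1}^k-Z\big)=\eta(j+1)\underbrace{\big(\cI(a^+)-\cI(a)\big)}_{(1)}+\eta\underbrace{\big(\cI(a)-\cI(\bar a)\big)}_{(2)}+\underbrace{\tfrac12|a^+-\bar a|^2-\tfrac12|a-\bar a|^2}_{(3)}.
\end{equation}

\noindent\emph{Term (1).}
By \eqref{eq:convex} and \eqref{eq:N}, for every vector $b$,
\[
\cI(a+b)\le\cI(a)+\nabla\cI(a)\cdot b+\big(\tfrac12\zeta G+2C_1\Lambda^2\big)|b|^2.
\]
We have $|a-\bar a|^2\le2h_k\tau Z\le2\tau$, so $D\le2\Lambda\sqrt\tau$. By \eqref{eq:G}, \eqref{eq:s} and \eqref{eq:small}, it follows that $\zeta G\le C\Lambda$. The coefficient of $|b|^2$ is therefore at most $C_2\Lambda^2$ for a constant $C_2$. If $C_2\Lambda^2\eta\le1/2$, then \eqref{eq:var} gives
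\[
\E_j^k[(1)]\le-\tfrac\eta2|\nabla\cI(a)|^2+C_2\Lambda^4\eta^2G^2/m.
\]

\noindent\emph{Term (2).}
The lower bound in \eqref{eq:convex}, and Taylor's formula for $N$ at $a$, give
\[
(2)\le\nabla\cI(a)\cdot(a-\bar a)+\tfrac12\zeta G|a-\bar a|^2-c_1D^2\le\nabla\cI(a)\cdot(a-\bar a)+h_kGZ-c_1D^2.
\]
The second inequality uses $|a-\bar a|^2\le2h_k\tau Z$ and $\zeta\tau\le1$.

\smallskip
\noindent\emph{Term (3).}
By \eqref{eq:var},
\[
\E_j^k[(3)]\le-\eta\nabla\cI(a)\cdot(a-\bar a)+\tfrac12\eta^2|\nabla\cI(a)|^2+\tfrac12\Lambda^2\eta^2G^2/m.
\]

Insert these bounds into \eqref{eq:incr}. The terms linear in $\nabla\cI(a)$ cancel. The quadratic ones have a non-positive sum, because $j+1\ge1$. Dividing by $\eta$, and using $\eta(j+1)\le\tau$ and $\Lambda,\tau\ge1$, we get
\[
h_kJ\big(\E_j^k[Z_{j+1}^k]-Z\big)\le-c_1D^2+h_kGZ+C\nu G^2.
\]
By \eqref{eq:G} and Young's inequality, together with $Z\le1$ and $h_k\le s_k$,
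\[
h_kGZ\le\tfrac14c_1D^2+Ch_ks_kZ.
\]
For small $\nu$, \eqref{eq:G} also gives $C\nu G^2\le\frac14c_1D^2+C\nu s_k^2$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:track}]
\emph{Step 1: a maximal inequality.}
Enumerate the pairs $(k,j)$ lexicographically by $t=0,1,\dots$. Let $\varsigma$ be the first $t$ with $Z_t>1$, and $\varsigma=\infty$ if there is none. By Lemmas \ref{lem:step} and \ref{lem:sgd}, on $\{t<\varsigma\}$,
\[
\E_t[Z_{t+1}]\le(1+\mathsf p_t)Z_t+\mathsf q_t-\mathsf d_t.
\]
Here $\mathsf d_t=c_1(D_j^k)^2/(2h_kJ)$ if $j<J$, and $\mathsf d_t=0$ if $j=J$. The numbers $\mathsf p_t,\mathsf q_t\ge0$ are deterministic. By \eqref{eq:s} and the definitions of $R$ and $A$,
\[
\sum_t\mathsf p_t\le C,\qquad Z_0+\sum_t\mathsf q_t\le C(A+\nu).
\]
Let $\Pi_t=\prod_{t'<t}(1+\mathsf p_{t'})\in[1,C]$. The process
\[
\frac{Z_t}{\Pi_t}+\sum_{t'<t}\frac{\mathsf d_{t'}}{\Pi_{t'+1}}+\sum_{t'\ge t}\mathsf q_{t'},
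\]
stopped at $\varsigma$, is a non-negative supermartingale. Its initial value is at most $C(A+\nu)$. If $Z$ exceeds a level $x\le1$, it does so no later than $\varsigma$. The maximal inequality and the supermartingale property therefore give
\begin{equation}\label{eq:max}
\p\big(\max_tZ_t>x\big)\le\frac{C(A+\nu)}x\quad(0<x\le1),\qquad\E\sum_{t<\varsigma}\mathsf d_t\le C.
\end{equation}

\noindent\emph{Step 2: no neuron moves far.}
By Lemma \ref{lem:net}, iteration $(k,j)$ moves each $\theta^i$ by at most $\eta\zeta\Gamma_j^k$. The variable $\Gamma_j^k$ does not depend on $i$, and $\E_j^k\Gamma_j^k\le\nL{G^k(v_j^k)}$. In the following sums, $(k,j)$ runs over the pairs before $\varsigma$ with $j<J$. By \eqref{eq:G}, \eqref{eq:s}, \eqref{eq:max} and the inequality $D\le D^2/h_k+h_k$,
\[
\E\sum\eta\zeta\Gamma_j^k\le C\zeta\tau\,\E\sum\frac1J\Big(\frac{(D_j^k)^2}{h_k}+s_k\Big)\le C\zeta\tau.
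\]
So $\sum\eta\zeta\Gamma_j^k<1/(4r)$ outside an event of probability at most $Cr\zeta\tau$.

\smallskip
\noindent\emph{Step 3: conclusion.}
If $\varsigma=\infty$ and $\sum\eta\zeta\Gamma_j^k<1/(4r)$, then all iterates lie in the set \eqref{eq:good}. By induction, the original algorithm, run with the same quadrature points, then produces the same iterates. Combine this with \eqref{eq:errZ}, and with \eqref{eq:max} for $x$ a small multiple of $\e^2$. For the original algorithm we obtain, conditionally on the initialization,
\[
\p\Big(\max_k\nH{V^k-w^k}>\e\Big)\le\frac{C(A+\nu)}{\e^2}+Cr\zeta\tau,
\]
provided that $A$ is below a small multiple of $\e^2$. For all other values of $A$, including $A>1$, the bound is trivial after enlarging $C$. Taking expectations and using \eqref{eq:EA} and $\Lambda^4=C_0^4r^q$ gives \eqref{eq:track}.
\end{proof}

The same argument applies to the situation of \cite[Theorems 4.1 and 4.3]{LPR}, where one loss is minimized from a random start. It gives a bound at finite width and finite training time.

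\begin{corollary}[A single time step]
Fix $h$ and $U\in\cH^1$, and let $w_*$ minimize $I(v)=\frac12\nL{v-U}^2+hE(v)+h\ip{F(U),v}$ over $\cH^1$. Let $V$ be the result of $J$ iterations \eqref{eq:sgd} for $I$, started at $\hat\theta$. There is $C=C(h,U)$ such that, if $\tau\ge1$ and $Cr^q\eta\le1$, then for $\e\in(0,1]$
\[
\p\big(\nH{V-w_*}>\e\big)\le\frac C{\e^2}\Big(\cK(w_*)^2+r^q\iota_n+r^q\frac{\eta\tau}m\Big)+Cr^q\tau n^{\delta-1}.
\]
\end{corollary}

\begin{proof}
The analysis of step $0$ used three facts: \eqref{eq:convex} holds, $u_0$ minimizes $I^0$, and $\nL{G^0(v)}\le C(1+\nH v)$. They remain true for $(I,w_*)$ in place of $(I^0,u_0)$, with constants depending on $h$ and $U$. Apply the proof above to step $0$ alone, with $w^0=w_*$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Apply Theorem \ref{thm:track} to the sequence in Proposition \ref{prop:time}(i).
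\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
If $u$ is regular, use Theorem \ref{thm:bound} and \eqref{eq:KT}. Otherwise $\cL$ is linear. Let $\e\in(0,1]$ and $0<\e'\le\e^2$, and take $w$ from Proposition \ref{prop:time}(ii). By Theorem \ref{thm:track}, \eqref{eq:KT} and \eqref{eq:regime},
\[
\limsup\p(\Egen>2\e)\le2C\e'/\e^2.
\]
The constant $C$ does not depend on $\e'$, because $R$ does not. Let $\e'\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Proposition \ref{prop:approx}(ii) gives $\cK_T(u)^2\le Cn^{-2\gamma}$. Put $\gamma'=2\gamma_*-2\gamma(s+q+q')/s>0$. Then $r^qn^{2\gamma}\le r^q\tau\le Cn^{2\gamma_*-\gamma'}$, and hence
\[
r^q\iota_n\le Cn^{-2\gamma},\qquad r^q\tau n^{\delta-1}\le Cn^{-\gamma'},\qquad r^q\eta\le r^q\eta\tau\le\frac{(r^q\tau)^2}J\le Cn^{-2\gamma}.
\]
For large $n$, Theorem \ref{thm:bound} applies and gives the claim. For the remaining $n$, enlarge $C$.
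\end{proof}

\section{The training time needed in the wide network limit}\label{sec:restart}

Theorem \ref{thm:conv} lets $\tau$ tend to infinity arbitrarily slowly compared with $1/h$. We now show, in the wide network limit, that this is not possible if the network is reinitialized at each step, and that a bounded $\tau$ is never enough.

In this section $\cL$ is linear and non-negative, $F=0$ and $E(v)=\frac12\ip{\cL v,v}$. We regard $\cL$ also as a self-adjoint operator on $L^2$ with form domain $\cH^1$, so that $u(T)=\ue^{-T\cL}u_0$. Let $X$ be the gradient of $\beta\psi_\omega$ with respect to $(\beta,\omega)$, evaluated at $(\beta_0^1,\omega_0^1)$. We assume that $\E\nH X^2<\infty$, which holds under the moment conditions of \cite{LPR}. Define $Sb=\E[b\cdot X]$ for $b\in L^2(\p;\R^{d+2})$. This is a Hilbert--Schmidt operator into $\cH^1$, and its range is dense by Proposition \ref{prop:approx}(i). The limit flow of \cite[Theorem 4.1]{LPR} can be written as
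\begin{equation}\label{eq:wide}
\frac{\ud v_t}{\ud t}=-SS^*\D I^k(v_t).
\end{equation}
Let $V^0=u_0$, and let $V^k$ be the value of this flow at time $\tau$. In the \emph{restarted} scheme the flow begins at $v_0=0$, as in \cite{LPR}. In the \emph{warm-started} scheme it begins at $v_0=V^{k-1}$.

\begin{theorem}\label{thm:restart}
Consider a sequence of pairs $(h,\tau)$ with $h=T/K\to0$ and $\tau>0$.
\begin{itemize}
\item[(i)] If $\tau/\log(1/h)\to\infty$, then the restarted scheme satisfies $V^K\to u(T)$ in $L^2$ for every $u_0\in L^2$.
\item[(ii)] If $\liminf\tau/\log(1/h)<\infty$, then the initial data for which the restarted scheme satisfies $V^K\to u(T)$ in $L^2$ form a finite-dimensional space.
\item[(iii)] If $\liminf\tau<\infty$, then there is $u_0\in\cH^1$ for which the warm-started scheme does not satisfy $V^K\to u(T)$ in $L^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $h<1$, $B=1+h\cL$, $S_h=B^{1/2}S$ and $Q=S_hS_h^*$. The operator $Q$ on $L^2$ is non-negative and injective, and its trace is at most $\Theta=(1+M)\E\nH X^2$. Since $\D I^k(v)=Bv-V^{k-1}$, the function $x_t=B^{1/2}v_t$ solves $\dot x_t=-Q(x_t-B^{-1/2}V^{k-1})$. The restarted scheme is therefore
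\[
V^K=P^Ku_0,\qquad P=B^{-1/2}\big(1-\ue^{-\tau Q}\big)B^{-1/2}.
\]
The operator $P$ is compact and injective, and $0\le P\le B^{-1}\le1$.

(i) We use convergence of quadratic forms, in the manner of Mosco \cite{Mos}. The self-adjoint operator $\cL_h=(P^{-1}-1)/h$ satisfies $\cL_h\ge\cL$ in the sense of forms. Hence
\begin{equation}\label{eq:res}
(1+\cL_h)^{-1}\le(1+\cL)^{-1}.
\end{equation}
Put $\lambda=2\log(1/h)/\tau$, which tends to zero. Given $v=Sb$, let $b_h=\mathbf 1_{[0,\lambda)}(S_h^*S_h)b$ and $v_h=S(b-b_h)$. Then $\|b_h\|\le\|b\|$ and $\nL{Sb_h}^2\le\nL{S_hb_h}^2\le\lambda\|b\|^2$. Since $S$ is compact into $\cH^1$, it follows that $v_h\to v$ in $\cH^1$.

We have $B^{1/2}v_h=\mathbf 1_{[\lambda,\infty)}(Q)S_hb$ and $\ue^{-\tau\lambda}=h^2$. So, with $Y=B^{-1/2}(1-\ue^{-\tau Q})^{1/2}$, we can write $v_h=Yx$ where $\nL x^2\le(1-h^2)^{-1}\nL{B^{1/2}v_h}^2$. As $YY^*=P$, the polar decomposition of $Y$ gives $\nL{P^{-1/2}v_h}\le\nL x$. Therefore
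\[
\nL{\cL_h^{1/2}v_h}^2\le\frac{\nL x^2-\nL{v_h}^2}h\le\frac{\ip{\cL v_h,v_h}+h\nL{v_h}^2}{1-h^2}\longrightarrow\ip{\cL v,v}.
\]
For $f\in L^2$, the variational characterization of the resolvent now yields
\begin{align*}
\liminf\ip{(1+\cL_h)^{-1}f,f}&\ge\liminf\big(2\ip{f,v_h}-\nL{v_h}^2-\nL{\cL_h^{1/2}v_h}^2\big)\\
&\ge2\ip{f,v}-\nL v^2-\ip{\cL v,v}.
\end{align*}
The range of $S$ is dense in $\cH^1$, so the supremum of the last expression over $v=Sb$ is $\ip{(1+\cL)^{-1}f,f}$. The difference of the two sides of \eqref{eq:res} thus tends to zero weakly. Being non-negative and uniformly bounded, it tends to zero strongly.

Strong resolvent convergence implies strong convergence of every bounded continuous function of the operators \cite[Theorem VIII.20]{ReSi}. In particular, $\ue^{-T\cL_h}\to\ue^{-T\cL}$ strongly. Finally, $P^K=(1+T\cL_h/K)^{-K}$, and $(1+y/K)^{-K}\to\ue^{-y}$ uniformly in $y\ge0$. This proves (i).

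(ii) Pass to a subsequence along which $\tau\le C_3\log(1/h)$, and fix an integer $l\ge2C_3\Theta$. The $l$-th largest eigenvalue of $Q$ is at most $\Theta/l$. Since $\|B^{-1/2}\|\le1$, the $l$-th largest eigenvalue of $P$ is at most $1-\ue^{-\tau\Theta/l}\le1-\sqrt h$. So every $l$-dimensional subspace of $L^2$ contains a unit vector $v$, depending on $h$, with
\[
\nL{P^Kv}\le(1-\sqrt h)^K\le\ue^{-T/\sqrt h}.
\]
The initial data for which the scheme converges form a linear space. Suppose that it contains an $l$-dimensional subspace. On the unit sphere of that subspace, $P^K\to\ue^{-T\cL}$ uniformly, and $\nL{\ue^{-T\cL}v}$ is bounded away from zero. This contradicts the last display.

(iii) In step $k$ we have $v_t=V^{k-1}+Sb_t$, where $b_0=0$ and $\dot b_t=-S^*\D I^k(v_t)$. Since $\frac{\ud}{\ud t}I^k(v_t)=-\|\dot b_t\|^2$,
\[
\|b_\tau\|^2\le\tau\big(I^k(V^{k-1})-I^k(V^k)\big)\le\tau h\big(E(V^{k-1})-E(V^k)\big).
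\]
Summing over $k$ and using the Cauchy--Schwarz inequality, we find that $V^K-u_0=Sb$ with $\|b\|^2\le T\tau E(u_0)$.

Pass to a subsequence along which $\tau$ is bounded. The image of a closed ball under $S$ is compact in $\cH^1$, hence closed in $L^2$. If the scheme converged for all $u_0\in\cH^1$, then $1-\ue^{-T\cL}$ would be a compact operator on $\cH^1$. However, this operator is bounded below on $\mathbf 1_{[1,\infty)}(\cL)\cH^1$. That space has infinite dimension, because $\cL$ is unbounded by (G\AA). This is a contradiction.
\end{proof}

\appendix
\section{Auxiliary results}

\subsection{Estimates for the localized network}
Fix $\chi\in C_c^\infty(\R^{d+2})$ which equals $1$ on the ball of radius $1/4$ and is supported in the ball of radius $1/2$, both centered at $0$. For $\vartheta=(\beta,\omega)$, define
\[
\sigma_i(\vartheta)=\chi\big(r(\vartheta-\hat\theta^i)\big)\beta\psi_\omega,\qquad N(a)=n^{-\delta}\sum_{i=1}^n\sigma_i\big(\hat\theta^i+n^{\delta-1/2}a^i\big).
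\]

\begin{lemma}\label{lem:net}
There is $C_0\ge1$ such that the following holds with $\Lambda=C_0r^{p+6}$ and $\zeta=\Lambda n^{\delta-1}$.

\emph{(i)} The map $N$ is smooth, equals $V(\theta)$ on the set \eqref{eq:good}, and satisfies \eqref{eq:N}. Moreover, $\nH{\psi_\omega}\le\Lambda$ for $\omega\in\Omega_r$.

\emph{(ii)} Let $g$ be the stochastic gradient of $I^k\circ N$ at $a$, and $G=\nL{G^k(N(a))}$. Given the past, $g$ is unbiased and its variance is at most $\Lambda^2G^2/m$. The step $a\mapsto a-\eta g$ moves every $\theta^i$ by at most $\eta\zeta\Gamma$, where $\Gamma$ does not depend on $i$ and has conditional mean at most $G$.
\end{lemma}

\begin{proof}
(i) Let $\|\phi\|_\pi=\sup_x\pi(x)^{-1/2}|\bar\nabla\phi(x)|$. Since $\pi$ is a probability density, $\nH\phi\le\|\phi\|_\pi$.

On the support of the cutoff, $|\beta|$, $|\alpha|$, $1/|\alpha|$ and $|c|$ are at most $Cr$. Hence $\sigma_i(\vartheta)(x)$ is jointly smooth and vanishes for $|x|>Cr^2$. For $|x|\le Cr^2$ we have $\pi(x)^{-1/2}\le Cr^p$ and $|\bar\nabla\sigma_i|\le Cr^2$. Each derivative in $\vartheta$ multiplies the latter bound by at most $C(r+|x|)\le Cr^2$. Thus $\sigma_i$ and its first two derivatives in $\vartheta$ are bounded by $\Lambda$ in the norm $\|\cdot\|_\pi$, if $C_0$ is large. The same reasoning bounds $\psi_\omega$ for $\omega\in\Omega_r$. By the chain rule,
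\begin{equation}\label{eq:pi}
\|\D N(a)b\|_\pi\le\frac\Lambda{\sqrt n}\sum_i|b^i|\le\Lambda|b|,\qquad\|\D^2N(a)(b,b')\|_\pi\le\zeta\sum_i|b^i||b'^i|\le\zeta|b||b'|.
\end{equation}
On the set \eqref{eq:good}, all cutoffs equal $1$.

(ii) Put $H(x)=\pi(x)^{-1/2}|G^k(N(a))(x)|$, so that $\int H^2\pi\,\ud x=G^2$. The vector $g$ is the average of $m$ conditionally independent copies of $g(x)$, where $x$ has density $\pi$ and
\[
g(x)\cdot b=\pi(x)^{-1}G^k(N(a))(x)\cdot\bar\nabla\big(\D N(a)b\big)(x).
\]
Its mean is the gradient of $I^k\circ N$. By \eqref{eq:pi}, $|g(x)|\le\Lambda H(x)$, which gives the variance bound. Also by \eqref{eq:pi}, the $i$-th block of $g(x)$ has norm at most $n^{-1/2}\Lambda H(x)$. Since $\theta^i=\hat\theta^i+n^{\delta-1/2}a^i$, the last claim holds with $\Gamma=\frac1m\sum_lH(x_l)$. For $m=\infty$, take $\Gamma=\int H\pi\,\ud x$.
\end{proof}

\begin{lemma}\label{lem:sample}
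We have $\E\nH{N(0)}^2\le\Lambda^2\iota_n$. If $\Lambda^2\tau\le n$, then for every $z\in\cH^1$ there is a vector $b$, depending only on $z$ and the initial draws, such that
\[
\E\Big[\nH{\D N(0)b-z}^2+\frac{|b|^2}\tau\Big]\le2\cK(z)^2.
\]
\end{lemma}

\begin{proof}
By (NNI), the functions $\sigma_i(\hat\theta^i)$ are independent and centered. Their $\cH^1$-norms are at most $\Lambda$, and they vanish if $\beta_0^i=0$. This proves the first claim.

Let $\varphi$ attain the minimum in \eqref{eq:K} for $z$, and extend it by zero outside $\Omega_r$. Let $b^i=(n^{-1/2}\varphi(\omega_0^i),0)$, where the first entry corresponds to $\beta^i$. Then $\E|b|^2=\|\varphi\|_{L^2(\mu)}^2$. Clipping does not change the points of $\Omega_r$, so
\[
\D N(0)b=\frac1n\sum_{i=1}^n\varphi(\omega_0^i)\psi_{\omega_0^i}.
\]
This average has mean $\int\varphi\,\psi_\omega\,\ud\mu$. Its variance in $\cH^1$ is at most $\Lambda^2\|\varphi\|_{L^2(\mu)}^2/n\le\|\varphi\|_{L^2(\mu)}^2/\tau$. The second claim follows.
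\end{proof}

\subsection{Examples}\label{app:ex}
Let $\cL$ be bounded, linear and self-adjoint and satisfy (G\AA). We use the classical maximal regularity theorem; see \cite{LM}. For $u_0\in\cH^1$ and $f\in L^2(0,T;L^2)$, the solution of $u_t+\cL u=f$, $u(0)=u_0$, belongs to $C([0,T];\cH^1)\cap H^1(0,T;L^2)$ and depends boundedly on $(u_0,f)$.

If $F$ satisfies (CON), the contraction principle in $C([0,T'];\cH^1)$, for small $T'$, then gives a solution of \eqref{eq:pde} in the same class. This solution continues as long as $\nH u$ stays bounded. If $F$ is globally Lipschitz, $T'$ does not depend on $u_0$ and the solution is global. This settles Example \ref{ex:lin}.

In Example \ref{ex:AC}, the embedding $\cH^1\subset L^6$ gives
\[
\nL{u^3-v^3}\le C\big(\nH u^2+\nH v^2\big)\nH{u-v},
\]
so (CON) holds. Testing the equation with $u$ shows that $\nL u$ grows at most exponentially. Testing with $u_t$ shows that $\int\big(\frac12|\nabla u|^2+\epsilon^{-2}(\frac14u^4-\frac12u^2)\big)\ud x$ does not increase. Hence $\nH u$ is bounded on $[0,T]$, and (SOL) holds.

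In Example \ref{ex:ql}, take $E(v)=\int W(\nabla v)\,\ud x$. The upper and lower bounds on $\nabla^2W$ give (CON) and (G\AA). For $y\in\R^d$, the map $\xi\mapsto\nabla W(\xi+y)-\nabla W(\xi)$ has Lipschitz constant at most $C|y|$. Thus $[z]\le C\|\nabla z\|_{L^\infty}$, and
\[
\sum_{k=1}^K[u(t_k)-u(t_{k-1})]\le C\int_0^T\|\nabla u_t\|_{L^\infty}\,\ud t.
\]

\end{document}
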